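\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Cor}[Theo]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[Theo]{Example}
\numberwithin{equation}{section}
\newcommand\la{\lambda}
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathcal{K}}
\newcommand\Mt{\widetilde M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Spectral Gaps For A One-dimensional Heat Equation With Several Internal Point Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study a chain of $N+1$ non-homogeneous rods joined by $N$ point masses and governed by
\[
\begin{cases}
\rho(x)u_t=(\sigma(x)u_x)_x-q(x)u, & x\in(x_i,x_{i+1}),\ 0\le i\le N,\\
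u(x_j^-,t)=u(x_j^+,t)=z_j(t), & 1\le j\le N,\\
M_jz_j'(t)=(\sigma u_x)(x_j^+,t)-(\sigma u_x)(x_j^-,t), & 1\le j\le N.
\end{cases}
\]
On each rod, $\rho$ and $\sigma$ are positive and of class $H^2$, and $q\ge0$ is continuous. The left end carries a Dirichlet condition and the right end a Dirichlet or Neumann condition. We ask how close together $p+1$ consecutive eigenvalues can be. For $1\le p\le N$ we prove that
$\la_{n+p}-\la_n\ge c\,n^{1-\lfloor N/p\rfloor}$,
and we give an explicit asymptotic constant that is attained for a residual set of lengths of the rods. We also find the size of the narrowest clusters for almost all lengths, and the Hausdorff dimension of the sets of lengths with polynomially narrower clusters. In particular the uniform spectral gap, which is known for one mass, fails for almost all lengths as soon as $N\ge2$.

\medskip
\noindent{\bf Keywords.} Heat equation, point masses, spectral gap, eigenvalue clusters, metric Diophantine approximation.

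\medskip
\noindent{\bf AMS subject classification.} 34L15, 34B24, 35K05, 11J83, 93B60.

\section{Introduction}

Since the work of Fattorini and Russell \cite{FR}, lower bounds on the distance between eigenvalues have been a basic tool in the control of one-dimensional equations. Point masses make such bounds delicate, because at high frequency a mass almost disconnects the two pieces that it joins. This effect was first studied for strings by Hansen and Zuazua \cite{HZ} and by Castro \cite{Cas}.

We consider $N+1$ rods joined by masses $M_1,\dots,M_N>0$, where $N\ge1$. The $i$-th rod is a piece of length $\ell_i$ of a material with density $\rho_i$, conductivity $\sigma_i$ and potential $q_i$. Our standing assumption is
\begin{equation}\label{hyp}
\rho_i,\sigma_i\in H^2_{\rm loc}([0,\infty)),\quad q_i\in C([0,\infty)),\quad \rho_i,\sigma_i>0,\quad q_i\ge0\qquad(0\le i\le N).
\end{equation}
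The materials and the masses are fixed, and $\ell=(\ell_0,\dots,\ell_N)\in(0,\infty)^{N+1}$ is a parameter. Put $x_0=0$, $x_{i+1}=x_i+\ell_i$ and $L=x_{N+1}$. On $(x_i,x_{i+1})$ let $\rho(x)=\rho_i(x-x_i)$, and define $\sigma$ and $q$ in the same way. The decay rates of the temperature are the eigenvalues $\la_1<\la_2<\cdots$ of
\begin{equation}\label{P}
\begin{cases}
-(\sigma u')'+qu=\la\rho u, & x\in(x_i,x_{i+1}),\ 0\le i\le N,\\
u(x_j^-)=u(x_j^+), & 1\le j\le N,\\
(\sigma u')(x_j^-)-(\sigma u')(x_j^+)=\la M_ju(x_j), & 1\le j\le N,\\
u(0)=0,
\end{cases}
\end{equation}
completed by the Dirichlet condition
\begin{equation}\label{D}
u(L)=0
\end{equation}
or by the Neumann condition
\begin{equation}\label{N}
u'(L)=0.
\end{equation}

For one unit mass between two homogeneous unit rods, Hansen and Martinez \cite{HM} obtained $\la_{n+1}-\la_n\ge4+O(1/n)$ in the Dirichlet case. Ben Amara and Bouzidi \cite{BB} showed that for $N=1$ the uniform gap $\inf_n(\la_{n+1}-\la_n)>0$ holds with variable coefficients and with either boundary condition, and they deduced null controllability. For $N$ masses and $\rho=\sigma=1$, Avdonin and Edward \cite[Theorem 4]{AE1} split the numbers $\sqrt{\la_n}$ into $N+1$ asymptotically arithmetic progressions; see also \cite{AE2}. This gives $\la_{n+N+1}-\la_n\ge cn$, but it does not separate eigenvalues of different progressions. Ammari and Bouzidi \cite[(1.10) and Theorem 3.5]{AB} state that the uniform gap holds for every $N$. We shall see that this statement is incorrect for $N\ge2$; Example \ref{ex} can be checked by hand. This concerns the gap only, and does not contradict null controllability.

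The question of this paper is the following: \emph{how tightly can $N$ masses pack $p+1$ eigenvalues?} Let $1\le p\le N$ and $r=\lfloor N/p\rfloor$. Under \eqref{hyp}, and for both boundary conditions, we prove that for all lengths
\begin{equation}\label{main}
\liminf_{n\to\infty}\ \la_n^{(r-1)/2}\,(\la_{n+p}-\la_n)\ \ge\ \Delta_p(\ell)>0,
\end{equation}
and that equality holds for a residual set of lengths. The constant $\Delta_p$ is four times the smallest norm in an explicit finite family of tridiagonal matrices; see \eqref{Delta}. For instance, if $\rho=\sigma=1$, then
\[
\la_{n+1}-\la_n\ \ge\ \frac{4+o(1)}{M_1\cdots M_N\sqrt{\ell_0\ell_N}}\ \la_n^{-(N-1)/2}.
\]
It follows that $\inf_n(\la_{n+p}-\la_n)>0$ holds for all lengths exactly when $2p>N$.

For Lebesgue-typical lengths the clusters obey a law of Khintchine type. If $N\ge2$ and $\psi$ is a positive nonincreasing sequence, then for almost every $\ell$ the lower limit of $(\la_{n+p}-\la_n)/(n\psi(n))$ is $0$ or $\infty$ according as $\sum\psi(n)^p$ diverges or converges. So with two or more masses there are almost always infinitely many gaps smaller than $1/\log n$. The case $N=p=1$ treated in \cite{BB} is the only one with $p\le N$ in which this law fails, and there \eqref{main} is an equality for almost every $\ell$. We also compute the Hausdorff dimension of the lengths that realize each power between the typical and the extremal one.

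To prove \eqref{main} we cut the chain into $p$ pieces at zeros of the Wronskian of two eigenfunctions. One piece contains at most $r$ masses, and a Volterra identity on that piece gives the exponent. Comparing all the pieces gives the constant. Several ingredients are borrowed. Counting eigenvalues by zeros of Wronskians is due to Gesztesy, Simon and Teschl \cite{GST}, and Kirsch and Simon \cite{KS} obtained lower bounds on splittings by Pr\"ufer methods. The last step for the constant is the chain sequence argument of Wall and Wetzel \cite{WW}. For the metric results we prove an analogue of Minami's estimate \cite{Mi,GV}, by averaging a relative Pr\"ufer phase in the spirit of \cite{KSt}. We combine it with the ubiquity method \cite{BDV} and the mass transference principle \cite{BV}.

Section 2 fixes the framework. Section 3 contains the lower bound, and Section 4 shows that it is attained. Section 5 deals with almost all lengths. These sections assume \eqref{D}, and Section 6 carries the results over to \eqref{N}.

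\section{Operator Framework And Preliminary Estimates}

Problem \eqref{P}--\eqref{D} is the eigenvalue problem of the form $\int_0^L(\sigma u'^2+qu^2)\,dx$, with domain $H^1_0(0,L)$, in the space $L^2(\rho\,dx+\sum M_j\delta_{x_j})$. The associated operator is positive and self-adjoint with compact resolvent. Its eigenvalues are simple, since a solution of \eqref{P} is determined by $u'(0)$. We call $k_n=\sqrt{\la_n}$ the \emph{frequencies}.

Throughout, $\K$ is a compact box in $(0,\infty)^{N+1}$ with nonempty interior. The constants $c,C>0$, the $O$-terms and the meaning of ``large'' are uniform for $\ell\in\K$. They may depend on $\K$, $p$, the materials and the masses.

Following Atkinson \cite[Chapter 8]{At}, we stretch the point $x_j$ into an interval $P_j=[x_j^-,x_j^+]$ of length $M_j$, on which $\rho=1$, $q=0$ and $1/\sigma=0$. The chain becomes an interval $[0,L^*]$, made of the masses $P_j$ and the rods $R_i=[x_i^+,x_{i+1}^-]$, where $x_0^+=0$ and $x_{N+1}^-=L^*$. In terms of the flux $U$, the first three lines of \eqref{P} become the single system
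\begin{equation}\label{sys}
u'=U/\sigma,\qquad U'=(q-\la\rho)u\qquad\text{on }[0,L^*].
\end{equation}
We write $\|u\|_B^2=\int_B\rho u^2$. For $y\le x$ in the same rod we put
\[
\kappa=(\rho\sigma)^{1/4},\qquad \gamma(y,x)=\int_y^x\sqrt{\rho/\sigma},\qquad
\gamma_i=\gamma(x_i^+,x_{i+1}^-),\qquad \Mt_j=\frac{M_j}{\kappa(x_j^-)\kappa(x_j^+)}.
\]
The \emph{optical length} $\gamma_i$ is a $C^1$ function of $\ell_i$ with positive derivative.

For $\la=k^2$, let $T(x,y)$ be the matrix that takes $(u,U/k)$ at $y$ to $(u,U/k)$ at $x$. It has determinant $1$. If $y,x$ lie in the same mass, then
\begin{equation}\label{Tm}
T(x,y)=\begin{pmatrix}1&0\\-k(x-y)&1\end{pmatrix}.
\end{equation}
On a rod, the Liouville transformation gives a Schr\"odinger equation for $\kappa u$ with a potential in $L^2$. Hence, for $y\le x$ in the same rod, $|\operatorname{Im}k|\le1$ and $\operatorname{Re}k$ large, we have the classical formula
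\begin{equation}\label{Tr}
T(x,y)=\begin{pmatrix}
\dfrac{\kappa(y)}{\kappa(x)}\cos k\gamma(y,x)&\dfrac{\sin k\gamma(y,x)}{\kappa(x)\kappa(y)}\\[3mm]
-\kappa(x)\kappa(y)\sin k\gamma(y,x)&\dfrac{\kappa(x)}{\kappa(y)}\cos k\gamma(y,x)
\end{pmatrix}+O(1/|k|).
\end{equation}
In particular, for large real $k$, the energy $E=u^2+U^2/k^2$ of a real solution satisfies
\begin{equation}\label{en}
c\,\max_{R_i}E\le\|u\|_{R_i}^2\le C\min_{R_i}E.
\end{equation}

Now let $k>0$ be a scale, independent of $\la$. For the solution with $u(0)=0$, $U(0)=1$, define the continuous Pr\"ufer angle $\theta(x,\la)$ by $(u,U/k)=\sqrt E\,(\sin\theta,\cos\theta)$ and $\theta(0,\la)=0$. Then
\begin{equation}\label{pr}
\partial_x\theta=\frac k\sigma\cos^2\theta+\frac{\la\rho-q}{k}\sin^2\theta,\qquad
\partial_\la\theta(x,\la)=\frac{\|u\|^2_{[0,x]}}{kE(x)}.
\end{equation}
The same formulas hold for a solution that starts at a point $y$ with a prescribed angle, with $[y,x]$ in place of $[0,x]$. The map that sends the angle at $y$ to the angle at $x$ commutes with translation by $\pi$, and its derivative is $E(y)/E(x)$. Since $q\ge0$, we have $0<\theta(L^*,0)<\pi/2$. Therefore
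\begin{equation}\label{quant}
\theta(L^*,\la_n)=n\pi.
\end{equation}

\begin{Lem}\label{L0}
Each $k_n$ is a $C^1$ function of $\ell$. For $\ell,\ell'\in\K$ and large $n$,
\[
cn\le k_n(\ell)\le Cn,\qquad |k_n(\ell)-k_n(\ell')|\le Cn|\ell-\ell'|.
\]
\end{Lem}

\begin{proof}
Let $\la_n'$ be the eigenvalues without masses. The min--max principle gives $\la'_{n-N}\le\la_n\le\la'_n$ and $cn^2\le\la_n'\le Cn^2$. The function $\theta(L^*,\la)$ is $C^1$ in $(\la,\ell)$, so the implicit function theorem applies to \eqref{quant}. Let $x$ be the right end of $R_i$. Then $\partial_{\ell_i}\theta(L^*,\la)=\partial_x\theta(x,\la)E(x)/E(L^*)$, the derivative being taken within $R_i$. With the scale $k=k_n$, \eqref{pr} and \eqref{en} give
\[
|\partial_{\ell_i}\la_n|=kE(x)\,|\partial_x\theta(x,\la_n)|\big/\|u\|^2_{[0,L^*]}\le Ck^2.\qedhere
\]
\end{proof}

\section{Spectral Gaps For Arbitrary Lengths}

For $p\ge1$ put $r=\lfloor N/p\rfloor$. When $p\le N$, so that $r\ge1$, set
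\[
t_i=\frac1{\Mt_{i+1}\cdots\Mt_{i+r}\,\sqrt{\gamma_i\gamma_{i+r}}},\qquad 0\le i\le N-r.
\]
We call a set of integers $I=\{0=i_0<i_1<\dots<i_p=N\}$ \emph{admissible} if all its steps $i_{\alpha+1}-i_\alpha$ are at least $r$. Let $J_I$ be the symmetric tridiagonal matrix of order $p+1$ with zero diagonal and
\[
(J_I)_{\alpha,\alpha+1}=\begin{cases}t_{i_\alpha}&\text{if }i_{\alpha+1}-i_\alpha=r,\\0&\text{if }i_{\alpha+1}-i_\alpha>r,\end{cases}\qquad 0\le\alpha<p.
\]
Using the Euclidean operator norm, we define
\begin{equation}\label{Delta}
\Delta_p(\ell)=4\min_{I\ \rm admissible}\|J_I\|.
\end{equation}
Since $pr\le N<p(r+1)$, admissible sets exist and each has a step equal to $r$. So $\Delta_p$ is a positive continuous function of $\ell$. For example,
$\Delta_1=4/(\Mt_1\cdots\Mt_N\sqrt{\gamma_0\gamma_N})$.

\begin{Theo}\label{T1}
Assume \eqref{hyp}. Let $\ell\in(0,\infty)^{N+1}$, $p\ge1$ and $r=\lfloor N/p\rfloor$.
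\begin{itemize}
\item[(i)] There is $c>0$ such that $\la_{n+p}-\la_n\ge c\,n^{1-r}$ for all $n\ge1$.
\item[(ii)] If $p\le N$, then $\displaystyle\liminf_{n\to\infty}k_n^{r-1}(\la_{n+p}-\la_n)\ge\Delta_p(\ell)$.
\end{itemize}
\end{Theo}

The proof rests on two lemmas. Fix $n$, and put $k=k_n$ and $\delta=\la_{n+p}-\la_n$. Let $(u,U)$ and $(v,V)$ be real eigenfunctions for $\la_n$ and $\la_{n+p}$, with their fluxes. Let $K(x,y)=k^{-1}T_{12}(x,y)$. This is the first component at $x$ of the solution of \eqref{sys}, with $\la=\la_n$, that equals $(0,1)$ at $y$.

\begin{Lem}\label{cut}
There are points $0=s_0<s_1<\dots<s_p=L^*$ such that, on each $B_\alpha=[s_\alpha,s_{\alpha+1}]$,
\begin{equation}\label{id}
0<\|v\|_{B_\alpha}^2=-\delta\iint_{s_\alpha<y<x<s_{\alpha+1}}K(x,y)\,v(x)v(y)\,\rho(x)\rho(y)\,dy\,dx .
\end{equation}
\end{Lem}

\begin{proof}
By \eqref{quant}, the continuous function $\omega(x)=\theta(x,\la_{n+p})-\theta(x,\la_n)$ goes from $0$ to $p\pi$. For $0<\alpha<p$, let $s_\alpha$ be the first point where $\omega=\alpha\pi$. The Wronskian $W=Uv-uV$ vanishes exactly where $\omega\in\pi\mathbb Z$, and $W'=\delta\rho uv$. Hence
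\begin{equation}\label{orth}
\int_{B_\alpha}\rho uv=0 .
\end{equation}
If $v$ vanished on $B_\alpha$, so would $W$, and $\omega$ would be constant there. As $\omega$ increases by $\pi$ across $B_\alpha$, we get $\|v\|_{B_\alpha}>0$.

Since $W(s_\alpha)=0$, we have $(v,V)=\zeta\,(u,U)$ at $s_\alpha$ for some $\zeta\in\R$. Moreover $V'=(q-\la_n\rho)v-\delta\rho v$. Variation of constants gives
\[
v(x)=\zeta u(x)-\delta\int_{s_\alpha}^xK(x,y)v(y)\rho(y)\,dy .
\]
Multiply by $\rho v$, integrate over $B_\alpha$ and use \eqref{orth}.
\end{proof}

We say that a mass $P_j$ is \emph{inside} an interval if it is contained in the interior of that interval.

\begin{Lem}\label{ker}
Let $k$ be large. If exactly $\nu$ masses are inside $[y,x]$, then $|K(x,y)|\le Ck^{\nu-1}$. If $r\ge1$, $y\in R_i$ and $x\in R_{i+r}$, then
\begin{equation}\label{Kas}
|K(x,y)|\le k^{r-1}\,\Mt_{i+1}\cdots\Mt_{i+r}\,
\frac{|\sin k\gamma(y,x_{i+1}^-)|}{\kappa(y)}\,\frac{|\sin k\gamma(x_{i+r}^+,x)|}{\kappa(x)}+Ck^{r-2}.
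\end{equation}
\end{Lem}

\begin{proof}
The matrix $T(x,y)$ is a product of bounded factors \eqref{Tr} and of factors \eqref{Tm}, which are $O(k)$. A factor \eqref{Tm} fixes the column $(0,1)^t$ and the row $(1,0)$. So a mass that contains $y$ or $x$ has no effect on $T_{12}$, and the first claim follows.

For the second claim, expand each of the $r$ mass factors as the identity plus its lower left entry $-kM_j$. Up to $O(k^{r-1})$, the entry $T_{12}(x,y)$ is then $(-k)^rM_{i+1}\cdots M_{i+r}$ times the product of the upper right entries of the $r+1$ rod factors. Insert \eqref{Tr} and bound the sines of the $r-1$ intermediate rods by $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) Let $\nu_\alpha$ be the number of masses inside $B_\alpha$. By \eqref{id}, Lemma \ref{ker} and the Cauchy--Schwarz inequality,
\begin{equation}\label{rough}
1\le C\delta k^{\nu_\alpha-1},\qquad 0\le\alpha<p .
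\end{equation}
Since $\sum\nu_\alpha\le N$, some $\nu_\alpha$ is at most $r$. Thus $\delta\ge ck^{1-r}$ for large $n$. Lemma \ref{L0} and the simplicity of the eigenvalues give (i).

(ii) Consider a sequence of indices $n\to\infty$ along which $\delta k^{r-1}$ has a finite limit $\Delta$. We must show that $\Delta\ge\Delta_p$. By \eqref{rough}, for large $n$ in this sequence we have $\nu_\alpha\ge r$ for \emph{every} $\alpha$.

We attach a rod $R_{i_\alpha}$ to each point $s_\alpha$. If $s_\alpha$ belongs to no mass, we take the rod that contains it. Suppose that $s_\alpha\in P_j$. The function $v$ is constant on $P_j$, and $V$ changes across $P_j$ by $\la_{n+p}M_j|v|$ in absolute value. So at one end of $P_j$, $|V|$ is at least half of this amount. We take the rod adjacent to that end. Then $i_\alpha\in\{j-1,j\}$, and \eqref{en} gives
\begin{equation}\label{small}
|v|\le Ck^{-1}\|v\|_{R_{i_\alpha}}\quad\text{on }P_j .
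\end{equation}
In all cases the masses inside $B_\alpha$ are among $P_{i_\alpha+1},\dots,P_{i_{\alpha+1}}$. Hence $i_{\alpha+1}-i_\alpha\ge\nu_\alpha\ge r$, and $I=\{i_0,\dots,i_p\}$ is admissible. Let $w_\alpha\in[0,1]$ be the fraction of the optical length of $R_{i_\alpha}$ that lies to the right of $s_\alpha$. Passing to a subsequence, we may assume that $I$ is constant and that each $w_\alpha$ converges.

Suppose that $i_{\alpha+1}-i_\alpha=r$, and write $i=i_\alpha$, $B=B_\alpha$. Then all of $P_{i+1},\dots,P_{i+r}$ are inside $B$. So if $s_\alpha$ lies in a mass, this mass is $P_i$, and $R_i\subset B$. If $s_{\alpha+1}$ lies in a mass, this mass is $P_{i+r+1}$, and $R_{i+r}\subset B$. By \eqref{small}, $|v|\le Ck^{-1}\|v\|_B$ on these end masses. Therefore the pairs $(y,x)$ with $y$ or $x$ in an end mass contribute $O(k^{r-2})\|v\|_B^2$ to the integral in \eqref{id}. The pairs with fewer than $r$ masses inside $[y,x]$ satisfy the same bound, by Lemma \ref{ker}.

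The remaining pairs have $y\in S=B\cap R_i$ and $x\in S'=B\cap R_{i+r}$, and for them we use \eqref{Kas}. Since $\rho/\kappa^2=\sqrt{\rho/\sigma}$,
\[
\int_S\frac{\sin^2k\gamma(y,x_{i+1}^-)}{\kappa(y)^2}\,\rho(y)\,dy=\frac{w_\alpha\gamma_i}2+O(1/k).
\]
The corresponding integral over $S'$ is $(1-w_{\alpha+1})\gamma_{i+r}/2+O(1/k)$. We apply the Cauchy--Schwarz inequality on $S$ and on $S'$, and use $\|v\|_S\|v\|_{S'}\le\frac12\|v\|_B^2$. Then \eqref{id} gives
\[
1\le\delta k^{r-1}\Big(\frac{\sqrt{w_\alpha(1-w_{\alpha+1})}}{4t_i}+o(1)\Big).
\]
Let $w_\alpha$ now denote the limits. We have shown that
\[
4(J_I)_{\alpha,\alpha+1}\le\Delta\sqrt{w_\alpha(1-w_{\alpha+1})}
\]
when the step equals $r$. For larger steps this is trivial. Consequently, for $\xi\in\R^{p+1}$,
\[
4|\langle J_I\xi,\xi\rangle|\le\Delta\sum_{\alpha=0}^{p-1}\big(w_\alpha\xi_\alpha^2+(1-w_{\alpha+1})\xi_{\alpha+1}^2\big)\le\Delta\sum_{\alpha=0}^p\xi_\alpha^2 .
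\]
Thus $\Delta\ge4\|J_I\|\ge\Delta_p$.
\end{proof}

\section{Resonant Rods And Optimality}

We now show that neither the exponent nor the constant can be improved, whatever the materials and the masses.

\begin{Theo}\label{T2}
Assume \eqref{hyp}. There is a dense $G_\delta$ subset of $(0,\infty)^{N+1}$ on which, for every $1\le p\le N$ and with $r=\lfloor N/p\rfloor$,
\[
\liminf_{n\to\infty}k_n^{r-1}(\la_{n+p}-\la_n)=\Delta_p(\ell).
\]
\end{Theo}

The idea is to make the rods of an admissible set resonate at a common frequency, while the other rods serve as barriers. Fix an admissible set $I$ and a number $\eta\in(0,1/2]$, on which the constants may now depend. Let $\Omega$ be the set of pairs $(k,\ell)$, with $k$ real and large and $\ell\in\K$, such that
\[
|\cos k\gamma_i|\ge\eta\quad(i\in I),\qquad |\sin k\gamma_i|\ge\eta\quad(i\notin I).
\]

\begin{Lem}\label{red}
There is a real symmetric tridiagonal matrix $\Psi(k,\ell)$ of order $p+1$, of class $C^1$ on $\Omega$, with the following properties.
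\begin{itemize}
\item[(a)] Its kernel is isomorphic to the space of solutions of \eqref{P}--\eqref{D} with $\la=k^2$.
\item[(b)] $\Psi=\diag(\gamma_i^{-1}\tan k\gamma_i)_{i\in I}+O(1/k)$, \ $\partial_k\Psi\ge(1-C/k)\,{\rm Id}$, \ and $\partial_\ell\Psi=O(k)$.
\item[(c)] If $i=i_\alpha$ and $i+\nu=i_{\alpha+1}$, then
\[
|\Psi_{\alpha,\alpha+1}|=\frac{k^{-\nu}\,(1+O(1/k))}
{\Mt_{i+1}\cdots\Mt_{i+\nu}\sqrt{\gamma_i\gamma_{i+\nu}}\ |\cos k\gamma_i|\prod_{i<j<i+\nu}|\sin k\gamma_j|}.
\]
\end{itemize}
\end{Lem}

\begin{proof}
Write $T(x_{i+1}^-,x_i^+)=\left(\begin{smallmatrix}a_i&b_i\\c_i&d_i\end{smallmatrix}\right)$. By \eqref{Tr}, the numbers $a_i$ ($i\in I$) and $b_i$ ($i\notin I$) are bounded away from zero on $\Omega$. Let $z_j$ be the value of $u$ on $P_j$, with $z_0=z_{N+1}=0$. Let $f_i$ and $g_i$ be the values of $U/k$ at the left and right ends of $R_i$. Since $a_id_i-b_ic_i=1$, the equation on $R_i$ amounts to
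\begin{align}
f_i&=(z_{i+1}-a_iz_i)/b_i, & g_i&=(d_iz_{i+1}-z_i)/b_i &&(i\notin I),\label{nonres}\\
(b_i/a_i)f_i&=z_{i+1}/a_i-z_i, & g_i&=(c_iz_{i+1}+f_i)/a_i &&(i\in I).\label{res}
\end{align}
The equation on $P_j$ is $kM_jz_j=g_{j-1}-f_j$. In the unknowns $z=(z_1,\dots,z_N)$ and $f=(f_i)_{i\in I}$, the problem is therefore
\[
(k\mathbf M-\mathbf R)z=\mathbf Bf,\qquad \diag(b_i/a_i)f=\mathbf B^tz .
\]
Here $\mathbf M=\diag(M_j)$. The columns of $\mathbf B$ are $e_{i+1}/a_i-e_i$, $i\in I$, where $(e_j)$ is the standard basis of $\R^N$ and $e_0=e_{N+1}=0$. The matrix $\mathbf R$ is bounded, symmetric and tridiagonal, with $\mathbf R_{i,i+1}=-1/b_i$ for $i\notin I$ and $\mathbf R_{i,i+1}=0$ for $i\in I$. For large $k$ we can eliminate $z$. So (a) holds for
\[
\Psi=\mathbf G\big[\diag(b_i/a_i)-\mathbf B^t(k\mathbf M-\mathbf R)^{-1}\mathbf B\big]\mathbf G,\qquad
\mathbf G=\diag\big(\kappa(x_i^+)/\sqrt{\gamma_i}\big)_{i\in I}.
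\]

The first formula in (b) follows from \eqref{Tr}. It remains valid in a complex disc of fixed radius about $k$, where $\Psi$ is holomorphic. Cauchy's estimate then gives $\partial_k\Psi=\diag(\cos^{-2}k\gamma_i)+O(1/k)$, which proves the second formula. The third holds because, by \eqref{sys}, the derivatives of $a_i,b_i,c_i,d_i$ with respect to $\ell_i$ are $O(k)$.

The matrix $k\mathbf M-\mathbf R$ is block diagonal, with blocks indexed by $\{i_\alpha+1,\dots,i_{\alpha+1}\}$. Hence $\Psi$ is tridiagonal and, in the notation of (c),
\[
\Psi_{\alpha,\alpha+1}=\frac{\kappa(x_i^+)\kappa(x_{i+\nu}^+)}{a_i\sqrt{\gamma_i\gamma_{i+\nu}}}\,\big((k\mathbf M-\mathbf R)^{-1}\big)_{i+1,i+\nu}.
\]
By Cramer's rule, the last factor is $\pm\prod_{i<j<i+\nu}b_j^{-1}$ divided by the determinant of the block. This determinant is $k^\nu M_{i+1}\cdots M_{i+\nu}(1+O(1/k))$. Inserting \eqref{Tr} gives (c).
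\end{proof}

\begin{Lem}\label{tune}
There is $h_0>0$ with the following property. Let $\hat\ell\in\K$ have optical lengths $\hat\gamma_i$, and let $\hat k$ be large, with
\begin{equation}\label{hat}
\sin\hat k\hat\gamma_i=0\quad(i\in I),\qquad|\sin\hat k\hat\gamma_i|\ge2\eta\quad(i\notin I).
\end{equation}
Then there is $\ell^*=\hat\ell+O(\hat k^{-2})$, differing from $\hat\ell$ only in the coordinates $i\in I\setminus\{N\}$, such that whenever $h:=\hat k|\ell-\ell^*|\le h_0$, some index $n$ satisfies $|k_n(\ell)-\hat k|\le1$ and
\begin{equation}\label{up1}
k_{n+p}(\ell)-k_n(\ell)\le C(\hat k^{-r}+h).
\end{equation}
If moreover $|\sin\hat k\hat\gamma_i|=1$ for all $i\notin I$, then
\begin{equation}\label{up2}
k_{n+p}(\ell)-k_n(\ell)\le2\|J_I(\ell)\|\,\hat k^{-r}+C(\hat k^{-r-1}+h).
\end{equation}
\end{Lem}

\begin{proof}
We use Lemma \ref{red} on a slightly larger box, and first make the diagonal of $\Psi$ vanish. Keep $\ell_i=\hat\ell_i$ for $i=N$ and for $i\notin I$. For $\xi\in[-A,A]^{p+1}$, determine $k$ and the other lengths by
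\[
k\gamma_{i_\alpha}=\hat k\hat\gamma_{i_\alpha}+\xi_\alpha/\hat k,\qquad 0\le\alpha\le p .
\]
The equation with $\alpha=p$ gives $k=\hat k+O(1/\hat k)$, and the others give $\ell=\hat\ell+O(\hat k^{-2})$. By (b),
\[
|\hat k\,\Psi_{\alpha\alpha}-\xi_\alpha/\gamma_{i_\alpha}|\le C_1,
\]
where $C_1$ does not depend on $A$, provided that $\hat k$ is large in terms of $A$. Fix $A$ so large that $\Psi_{\alpha\alpha}$ has the sign of $\xi_\alpha$ on the faces $\xi_\alpha=\pm A$. The Poincar\'e--Miranda theorem gives a pair $(k^*,\ell^*)$ at which all diagonal entries vanish.

At this pair every phase $k\gamma_i$ equals $\hat k\hat\gamma_i+O(1/\hat k)$. By (c), $\|\Psi(k^*,\ell^*)\|\le C\hat k^{-r}$. Under the additional assumption, (c) gives
\[
\|\Psi(k^*,\ell^*)\|=\|J_I(\ell^*)\|\hat k^{-r}+O(\hat k^{-r-1}),
\]
because the signs of the off-diagonal entries of a symmetric tridiagonal matrix do not affect its norm. Note also that $J_I(\ell)-J_I(\ell^*)=O(1/\hat k)$.

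If $h_0$ is small, then (b) gives $\varepsilon:=\|\Psi(k^*,\ell)\|\le\|\Psi(k^*,\ell^*)\|+Ch$, and $(k,\ell)\in\Omega$ for $k$ in an interval of fixed length about $k^*$. On this interval each of the $p+1$ ordered eigenvalues of $\Psi(k,\ell)$ increases at rate at least $1-C/\hat k$. So each of them vanishes within distance $(1+C/\hat k)\varepsilon$ of $k^*$. By (a), these $p+1$ zeros are frequencies. They are distinct, since $\ker\Psi$ has dimension at most one. This proves \eqref{up1} and \eqref{up2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $p$. For $m\ge1$ let $O_m$ be the set of $\ell$ such that
\[
k_n^{r-1}(\la_{n+p}-\la_n)<\Delta_p(\ell)+1/m\quad\text{for some }n\ge m .
\]
This set is open. To see that it is dense, take any $\ell^0$ and an admissible $I$ that realizes the minimum in \eqref{Delta} at $\ell^0$. For every large $\hat k$ there is $\hat\ell=\ell^0+O(1/\hat k)$ with $\sin\hat k\hat\gamma_i=0$ for $i\in I$ and $|\sin\hat k\hat\gamma_i|=1$ for $i\notin I$. As $\hat k\to\infty$, the point $\ell^*$ of Lemma \ref{tune} tends to $\ell^0$. At $\ell^*$, estimate \eqref{up2} gives
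\[
k_n^{r-1}(\la_{n+p}-\la_n)\le4\|J_I(\ell^*)\|+o(1)=\Delta_p(\ell^*)+o(1),
\]
with $n\to\infty$. Thus $\ell^*\in O_m$ for large $\hat k$. By Baire's theorem, the intersection of the sets $O_m$ over all $m$ and $p$ is a dense $G_\delta$. On it, Theorem \ref{T1} (ii) is an equality.
\end{proof}

Theorems \ref{T1} and \ref{T2} have the following immediate consequence.

\begin{Cor}
The condition $\inf_n(\la_{n+p}-\la_n)>0$ holds for all lengths if and only if $2p>N$.
\end{Cor}

\begin{Ex}\label{ex}
Take $N=2$, $\rho=\sigma=1$, $q=0$, $M_1=M_2=1$ and $\ell=(1,\frac12,1)$. Looking for eigenfunctions that are even or odd about the midpoint, we find that the positive roots of
\[
\cot k=k+\tan(k/4)\qquad\text{and}\qquad\cot k=k-\cot(k/4)
\]
are frequencies. For odd $m$ we have $\tan(m\pi/4)=\cot(m\pi/4)=\pm1$. So for large odd $m$ the two equations give the two frequencies
\[
m\pi+\frac1{m\pi}\pm\frac1{(m\pi)^2}+O(m^{-3}).
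\]
The corresponding eigenvalues differ by $4/(m\pi)+O(m^{-2})$. Hence there is no uniform gap, and the constant $\Delta_1=4$ is attained.
\end{Ex}

\section{Spectral Gaps For Almost All Lengths}

We turn from Baire category to Lebesgue measure and Hausdorff dimension.

\begin{Theo}\label{T3}
Assume \eqref{hyp}. Let $1\le p\le N$ and $r=\lfloor N/p\rfloor$.
\begin{itemize}
\item[(i)] Let $N\ge2$, and let $\psi$ be a positive nonincreasing sequence. For almost every $\ell$,
\[
\liminf_{n\to\infty}\frac{\la_{n+p}-\la_n}{n\,\psi(n)}=
\begin{cases}0&\text{if }\sum\psi(n)^p=\infty,\\ \infty&\text{if }\sum\psi(n)^p<\infty.\end{cases}
\]
\item[(ii)] Let $N=1$. For almost every $\ell$, $\ \liminf_n(\la_{n+1}-\la_n)=4/(\Mt_1\sqrt{\gamma_0\gamma_1})$.
\item[(iii)] For $1/p\le\tau\le r$, the set of $\ell$ such that $\liminf_n n^{\tau-1}(\la_{n+p}-\la_n)<\infty$ has Hausdorff dimension
\[
N+1-\frac{p\tau-1}{\tau+1}.
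\]
For $\tau>r$ this set is empty.
\end{itemize}
\end{Theo}

In particular, if $N\ge2$ and $\varepsilon>0$, then for almost every $\ell$
\[
\liminf_{n\to\infty}\,(\la_{n+1}-\la_n)\log n=0,\qquad
\lim_{n\to\infty}(\la_{n+1}-\la_n)(\log n)^{1+\varepsilon}=\infty .
\]
We need two lemmas. The first says that narrow clusters are rare, uniformly in the frequency.

\begin{Lem}\label{min}
Let $k$ be large and $0<h\le1/2$. The set of $\ell\in\K$ for which $[k,k+h]$ contains at least $p+1$ frequencies has measure at most $Ch^{p+1}$.
\end{Lem}

\begin{proof}
Let $\ell$ be uniformly distributed in $\K$, so that the $\ell_i$ are independent. Use Pr\"ufer angles with scale $k$, and put
\[
\omega(x)=\theta(x,(k+h)^2)-\theta(x,k^2)\ge0,\qquad\omega_i=\omega(x_i^+),\qquad\vartheta_i=\theta(x_{i+1}^-,k^2).
\]
The angles at $x_i^+$ depend only on $\ell_0,\dots,\ell_{i-1}$. Define a continuous increasing function $\Phi$ on $[0,\infty)$ by
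\[
\Phi(m\pi+a)=h^{-m}\big(h+(1-h)a/\pi\big),\qquad m=0,1,2,\dots,\quad0\le a\le\pi .
\]
Since $\Phi'/\Phi\le1/(\pi h)$, we have
\begin{equation}\label{shift}
\Phi(\omega+Ch)\le e^{C}\Phi(\omega).
\end{equation}

\emph{Crossing a rod.} Let $k^2\le\la\le(k+h)^2$. By \eqref{en} and \eqref{pr}, the angle at the right end of $R_i$ has derivative at most $C$ with respect to the angle at the left end, and at most $C/k$ with respect to $\la$. The map of angles is increasing and commutes with translation by $\pi$. So if $\omega_i=m\pi+a$ with $0\le a<\pi$, then
\[
\omega(x_{i+1}^-)\le\bar\omega_i:=m\pi+\min(Ca,\pi)+Ch .
\]
The number $\bar\omega_i$ depends only on $\ell_0,\dots,\ell_{i-1}$, and $\Phi(\bar\omega_i)\le C\Phi(\omega_i)$ by \eqref{shift}. By \eqref{pr}, $ck\le\partial_{\ell_i}\vartheta_i\le Ck$. Hence, conditionally on $\ell_0,\dots,\ell_{i-1}$, the angle $\vartheta_i$ modulo $\pi$ has a density bounded by $C$.

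\emph{Crossing a mass.} Let $i<N$, and let $F$ be the map of angles across $P_{i+1}$ for $\la=k^2$. It does not depend on $\ell$. By \eqref{pr}, the $\la$-derivative of the map of angles across $P_{i+1}$ is at most $M_{i+1}/k$. Thus
\[
\omega_{i+1}\le F(\vartheta_i+\bar\omega_i)-F(\vartheta_i)+Ch .
\]
The function $F$ is increasing and $F(\vartheta)-\vartheta$ is $\pi$-periodic. So $\vartheta\mapsto F(\vartheta+\bar\omega_i)-F(\vartheta)$ has mean $\bar\omega_i$ over a period, and it takes its values in a single interval $[m'\pi,(m'+1)\pi]$. On such an interval $\Phi$ is affine. Therefore
\[
\frac1\pi\int_0^\pi\Phi\big(F(\vartheta+\bar\omega_i)-F(\vartheta)\big)\,d\vartheta=\Phi(\bar\omega_i).
\]
With \eqref{shift} and the bound on the density, this gives $\mathbb E\,\Phi(\omega_{i+1})\le C\,\mathbb E\,\Phi(\omega_i)$. As $\Phi(\omega_0)=h$, we obtain $\mathbb E\,\Phi(\bar\omega_N)\le Ch$.

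\emph{The right end.} If $[k,k+h]$ contains $p+1$ frequencies, then $[\vartheta_N,\vartheta_N+\bar\omega_N]$ contains $p+1$ multiples of $\pi$. For given $\bar\omega_N$, the angles $\vartheta_N$ modulo $\pi$ with this property form a set of measure
\[
\min\big(\pi,(\bar\omega_N-p\pi)_+\big)\le\pi h^p\,\Phi(\bar\omega_N).
\]
So the probability of this event is at most $Ch^p\,\mathbb E\,\Phi(\bar\omega_N)\le Ch^{p+1}$.
\end{proof}

The second lemma is a version of Khintchine's theorem in which the rational points are displaced and some denominators are forbidden. Its proof uses the classical transference argument \cite[Chapter V]{Ca} and the ubiquity argument of \cite{BDV}. From now on $Q$ runs over large powers of $2$, and $\R^p$ carries the maximum norm. The case $\beta=1/2$ will serve in Section 6.

\begin{Lem}\label{ubi}
There are $H>1$ and $\eta_0>0$, depending only on $p$, with the following property. Let $\beta\in\{0,1/2\}$, and let $\mathcal G$ be a subset of $\mathbb N+\beta$ whose complement has upper density at most $\eta_0$. Let $Y\subset\R^p$ be an open cube. Suppose that points $y_{m,j}=j/m+O(m^{-2})$ are given for all large $m\in\mathcal G$ and all $j\in\mathbb Z^p$ with $j/m\in Y$. Put
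\[
Z_Q=\{y_{m,j}:\ Q\le m\le HQ\}.
\]
If $\varepsilon_Q\ge0$ and $\sum_QQ^{p+1}\varepsilon_Q^p=\infty$, then almost every $y\in Y$ satisfies $\dist(y,Z_Q)<\varepsilon_Q$ for infinitely many $Q$.
\end{Lem}

\begin{proof}
Fix a closed cube $B\subset Y$ of side $b$. Below, $Q$ is large in terms of $B$, but the constants do not depend on $B$. For $y\in B$, the lattice
\[
\Lambda_y=\{(n/Q,\ Q^{1/p}(ny-j)):\ n\in\mathbb Z,\ j\in\mathbb Z^p\}\subset\R^{p+1}
\]
has covolume $1$. If it has a nonzero vector of maximum norm less than $1/4$, then $|ny-j|<\frac14Q^{-1/p}$ for some $1\le n<Q/4$ and some $j$. The points $y\in B$ of this kind have measure at most
\[
\sum_{1\le n<Q/4}2^{-p}Q^{-1}(b+2/n)^p\le|B|/4 .
\]
For the other $y$, Minkowski's second theorem bounds all successive minima of $\Lambda_y$ by $4^p$. So every point of $\R^{p+1}$ is within $H_0=(p+1)4^p$ of $\Lambda_y$. Apply this to the point $(1+H_0-\beta/Q,\,-Q^{1/p}\beta y)$, and set $H=1+2H_0$. We obtain $m\in\mathbb N+\beta$ and $j\in\mathbb Z^p$ with
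\[
Q\le m\le HQ,\qquad|my-j|\le H_0Q^{-1/p}.
\]
For one such $m$, the last inequality is solvable on a subset of $B$ of measure at most $H^p|B|/Q$. If $\eta_0=1/(8H^{p+1})$, the values $m\notin\mathcal G$ therefore account for measure at most $|B|/4$. Since $m^{-2}\le Q^{-1-1/p}$, at least half of $B$ lies within distance $\varrho_Q=CQ^{-1-1/p}$ of $Z_Q$.

We may assume that $\varepsilon_Q\le\varrho_Q$. Put $a_Q=(\varepsilon_Q/\varrho_Q)^p$, so that $\sum a_Q=\infty$. A maximal $2\varrho_Q$-separated subset of $Z_Q\cap B$ has cardinality comparable to $|B|\varrho_Q^{-p}$. Let $E_Q$ be the union of the open cubes of radius $\varepsilon_Q$ centred at its points. Then $|E_Q|$ is comparable to $|B|a_Q$. For $Q'<Q$, a cube of $E_{Q'}$ meets at most $C(1+(\varepsilon_{Q'}/\varrho_Q)^p)$ cubes of $E_Q$. Hence
\[
|E_{Q'}\cap E_Q|\le C|B|\big(a_{Q'}a_Q+(Q'/Q)^{p+1}a_Q\big).
\]
The second moment form of the Borel--Cantelli lemma gives
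\[
|\limsup E_Q|\ge\limsup_{X\to\infty}\frac{\big(\sum_{Q\le X}|E_Q|\big)^2}{\sum_{Q,Q'\le X}|E_Q\cap E_{Q'}|}\ge c|B|.
\]
The set $\limsup E_Q$ is contained in $B$. As $B$ is arbitrary, the Lebesgue density theorem completes the proof.
\end{proof}

For part (iii) we also use two published results, in which $\mathcal H^s$ denotes Hausdorff measure.
\begin{itemize}
\item \emph{Mass transference} \cite[Theorems 2 and 3]{BV}. Let $0<s\le p$, and let $B(y_l,\varepsilon_l)$ be balls of $\R^p$ with $\varepsilon_l\to0$. If $\limsup B(y_l,\varepsilon_l^{s/p})$ has full measure in a cube $Y$, then $\mathcal H^s(Y\cap\limsup B(y_l,\varepsilon_l))=\mathcal H^s(Y)$.
\item \emph{Slicing} \cite[Theorem 7.7]{Ma}. Suppose that a Borel subset of $\R^a\times\R^p$ has sections of positive $\mathcal H^s$-measure over a set of positive Lebesgue measure in $\R^a$. Then its dimension is at least $a+s$.
\end{itemize}

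\begin{proof}[Proof of Theorem \ref{T3}]
By Lemma \ref{L0}, $\la_{n+p}-\la_n$ is comparable to $n(k_{n+p}-k_n)$, and the sets in the statement are Borel.

\emph{Step 1: upper bounds.} Let $X_Q(h)$ be the set of $\ell\in\K$ such that $k_{n+p}-k_n\le h$ for some $n\in[Q,2Q]$. Then
\begin{equation}\label{XQ}
|X_Q(h)|\le CQh^p .
\end{equation}
For $h>1/4$ this is trivial. For $h\le1/4$, the cluster lies in one of $O(Q/h)$ intervals $[lh,(l+2)h]$ with $l\in\mathbb N$ and $lh$ comparable to $Q$, and Lemma \ref{min} applies to each of them.

If $\sum\psi(n)^p<\infty$, then $\sum_QQ\psi(Q)^p<\infty$. So for each integer $A$, almost every $\ell\in\K$ belongs to finitely many of the sets $X_Q(A\psi(Q))$. This proves the convergence case of (i).

The part in $\K$ of the set in (iii) is contained in $\bigcup_A\limsup_QX_Q(AQ^{-\tau})$. Divide $\K$ into congruent boxes with sides comparable to $Q^{-1-\tau}$. By Lemma \ref{L0}, a box that meets $X_Q(AQ^{-\tau})$ is contained in $X_Q((A+C)Q^{-\tau})$. By \eqref{XQ}, for fixed $A$ there are $O(Q^{1-p\tau+(1+\tau)(N+1)})$ such boxes. This gives the upper bound on the dimension. For $\tau>r$ the set is empty by Theorem \ref{T1}.

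\emph{Step 2: resonant lengths.} Fix an admissible set $I$. Fix $\ell_N$ and the lengths $\ell_i$, $i\notin I$, in such a way that $\gamma_i/\gamma_N$ is irrational for all $i\notin I$. Almost every choice of these $N+1-p$ lengths has this property. We describe the other $p$ lengths by the $C^1$ coordinates
\[
y=(\gamma_i/\gamma_N)_{i\in I\setminus\{N\}},
\]
and let $Y$ be an open cube with compact closure in the range of $y$. Let $\mathcal G$ be the set of positive integers $m$ with $|\sin(\pi m\gamma_i/\gamma_N)|\ge2\eta$ for all $i\notin I$. By equidistribution, its complement has upper density at most $\eta_0$ if $\eta$ is small.

For $m\in\mathcal G$, condition \eqref{hat} holds with $\hat k=\pi m/\gamma_N$ at each point $y=j/m\in Y$. Let $y_{m,j}=j/m+O(m^{-2})$ be the coordinates of the point $\ell^*$ given by Lemma \ref{tune}. These points satisfy the hypotheses of Lemma \ref{ubi}. Suppose that $Q\varepsilon_Q\to0$. By \eqref{up1} and Lemma \ref{L0}, there is an integer $H_1$ such that, for large $Q$ and $y\in Y$,
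\begin{equation}\label{imp}
\dist(y,Z_Q)<\varepsilon_Q\ \Longrightarrow\ k_{n+p}-k_n\le C(Q^{-r}+Q\varepsilon_Q)\ \text{ for some }n\in[cQ,H_1Q].
\end{equation}

\emph{Step 3: lower bounds.} Let $N\ge2$ and $\sum\psi(n)^p=\infty$. Put
\[
\tilde\psi(n)=\psi(n)\Big(\sum_{l\le n}\psi(l)^p\Big)^{-1/p}.
\]
This sequence decreases to zero and is $o(\psi(n))$. By the Abel--Dini theorem, $\sum\tilde\psi(n)^p=\infty$, and so $\sum_QQ\tilde\psi(H_1Q)^p=\infty$. Take $\varepsilon_Q=\tilde\psi(H_1Q)/Q$ if $\tilde\psi(H_1Q)\ge Q^{-r}$, and $\varepsilon_Q=0$ otherwise. The discarded terms have sum at most $\sum_QQ^{1-rp}$. This is finite, because $N\ge2$ implies $rp\ge2$. Thus Lemma \ref{ubi} applies. By \eqref{imp}, for almost every $y\in Y$ we have $k_{n+p}-k_n\le C\tilde\psi(n)$ for infinitely many $n$. Fubini's theorem completes the proof of (i).

Let $N=1$. Then $p=r=1$ and $I=\{0,1\}$, so \eqref{up2} holds with no additional assumption. Lemma \ref{ubi} applies with $\varepsilon_Q=Q^{-2}/\log Q$. So for almost every $y$ we may use \eqref{up2} with $h=o(1/\hat k)$ along a sequence $\hat k\to\infty$. This gives $\liminf(\la_{n+1}-\la_n)\le\Delta_1$. Fubini's theorem and Theorem \ref{T1} give (ii).

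Finally let $1/p\le\tau\le r$, and put $s=(p+1)/(\tau+1)\le p$. By Lemma \ref{ubi}, almost every $y\in Y$ is within $Q^{-1-1/p}=(Q^{-1-\tau})^{s/p}$ of $Z_Q$ for infinitely many $Q$. By mass transference, the points of $Y$ that are within $Q^{-1-\tau}$ of $Z_Q$ for infinitely many $Q$ form a set of positive $\mathcal H^s$-measure. Since $\tau\le r$, \eqref{imp} shows that at these points $k_{n+p}-k_n\le Cn^{-\tau}$ for infinitely many $n$. By slicing, the set in (iii) has dimension at least
\[
N+1-p+s=N+1-\frac{p\tau-1}{\tau+1}.\qedhere
\]
\end{proof}

\section{Neumann Boundary Condition}

Insulating the right end changes none of the exponents or constants.

\begin{Theo}
Under \eqref{hyp}, Theorems \ref{T1}, \ref{T2} and \ref{T3} hold for the eigenvalues of \eqref{P} with the Neumann condition \eqref{N}, with the same function $\Delta_p$.
\end{Theo}

\begin{proof}
The condition at the right end entered the proofs in three places.

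First, the form domain becomes $\{u\in H^1(0,L):u(0)=0\}$, and \eqref{quant} becomes $\theta(L^*,\la_n)=(n-\frac12)\pi$. The proof of Lemma \ref{L0} is unchanged. Section 3 used only the relation $\theta(L^*,\la_{n+p})-\theta(L^*,\la_n)=p\pi$, which still holds. In the last step of Lemma \ref{min}, the multiples of $\pi$ are translated by $\pi/2$, and the measure computed there stays the same.

Second, recall that $N\in I$ in Lemma \ref{red}. The equation $(b_N/a_N)f_N=-z_N$ from \eqref{res} is replaced by $g_N=0$, that is, by $(d_N/c_N)f_N=-z_N$. When $|\sin k\gamma_N|\ge\eta$, \eqref{Tr} gives
\[
\frac{d_N}{c_N}=\frac{\tan(k\gamma_N-\pi/2)}{\kappa(x_N^+)^2}+O(1/k).
\]
The matrices $\mathbf B$, $\mathbf R$ and $\mathbf G$ do not change. So Lemmas \ref{red} and \ref{tune} and the proof of Theorem \ref{T2} remain valid when the phase $k\gamma_N$ is replaced throughout by $k\gamma_N-\pi/2$.

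Third, in Step 2 of the proof of Theorem \ref{T3}, the resonant frequencies are now $\hat k=\pi m/\gamma_N$ with $m\in\mathbb N+\frac12$. For $i\notin I$ the numbers $m\gamma_i/\gamma_N$ are still equidistributed modulo $1$. We apply Lemma \ref{ubi} with $\beta=1/2$, and the rest of the proof is identical.
\end{proof}

\end{document}
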